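# An Entropy Law for the VC Dimension of Product-State Re-Uploading Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard bounds on the Vapnik–Chervonenkis (VC) dimension of a data re-uploading classifier count its trainable parameters or the uploads of each feature. We show that these counts do not determine the VC dimension, even up to a constant factor, and we identify the missing quantity for product-state classifiers. In these models, each qubit alternates Pauli encodings with freely trainable one-qubit gates, and the parity of all qubits is measured. For every number of qubits, every input dimension $p$ and every assignment of features to gates, the VC dimension is $\Theta(d(1+H))$, with absolute constants. Here $d$ is the parameter count, and $H$ is the entropy of an explicit partition of the encoding gates into single-feature blocks. On one qubit, the blocks are the runs of the encoding sequence, and the lower bound holds with margin $1/2$. If all features are uploaded equally often, the VC dimension of this family ranges from $\Theta(d\log 2p)$ to $\Theta(d\log d)$, and both ends occur for every $p\ge2$.

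## 1 Introduction

A re-uploading circuit reads its input many times (Pérez-Salinas et al., 2020). When the input has several features, the designer must decide which feature each gate reads. This decision costs no parameters and no gates. How much classification capacity depends on it?

For a single feature there is nothing to decide, and the capacity is known. One qubit with $r$ uploads has VC dimension $2r+1$ (Mauser et al., 2025). Anonymous (2026) proves the value $2nr+1$ for $n$ such qubits followed by a CNOT ring. For $p$ features uploaded $r$ times each, that paper gives the bounds $2pr+1$ and $(2r+1)^p$ and asks for tighter ones. It also proves an $O(d\log d)$ bound for circuits with $d$ trainable Pauli rotations.

Other general bounds follow the same two approaches. One uses the Fourier spectrum of the encoding (Schuld et al., 2021; Caro et al., 2021; Chen et al., 2022; Sen & Mukherjee, 2026). The other counts trainable gates (Caro & Datta, 2020; Caro et al., 2022). Senge (2026) reports that the logarithmic factor in the gate-counting bounds is necessary in the worst case over architectures and data. A worst-case example, however, does not give the capacity of a prescribed circuit.

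**Contributions.** We take the $n$-qubit architecture of Anonymous (2026, Section 2.3.5), allow branches of unequal length, and let every encoding gate read an arbitrary feature.

- We determine the VC dimension of **every** circuit in this family up to absolute constants. It is $\Theta(d(1+H))$, where the entropy $H$ can be read off the circuit diagram.
- For uniform re-uploading within this family, we raise the lower bound to $\Omega(d\log 2p)$ for every circuit. We show that neither this bound nor the $O(d\log d)$ upper bound can be improved in order, for any $p\ge2$.
- We extend the lower bound to circuits with intermediate CZ or CNOT gates on a graph of bounded degree, provided that trainable one-qubit gates surround each of them.

## 2 Background

### 2.1 VC Dimension

Logarithms have base 2, and $\operatorname{sgn}(0)=+1$. A class of real functions *shatters* a finite set if every labeling of the set by $\pm1$ is the sign of some member $f$. It does so *with margin* $\gamma$ if $f$ can always be chosen with $|f|\ge\gamma$ on the set. The VC dimension is the largest size of a shattered set. All implicit constants in our capacity bounds are absolute.

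### 2.2 Product-State Re-Uploading Classifier

A *schedule* is a tuple $w=(w_1,\dots,w_n)$ of nonempty words over $\{1,\dots,p\}$. Write $L_j$ for the length of $w_j$ and $L=\sum_jL_j$. *Branch* $j$ is the one-qubit circuit

$$V_j(\mathbf x)=W_{j,L_j}R_z(x_{w_j(L_j)})\cdots W_{j,1}R_z(x_{w_j(1)})W_{j,0},\qquad R_z(t)=e^{-itZ/2}.$$

Each $W_{j,s}\in SU(2)$ is trained independently through three Euler angles. Thus $d=3(L+n)$ lies between $3L$ and $6L$. Other Pauli encoding axes give the same class, because the trainable gates absorb changes of basis. The output is

$$f(\mathbf x)=\prod_{j=1}^n\langle0|V_j(\mathbf x)^\dagger ZV_j(\mathbf x)|0\rangle .$$

This is the expectation of $Z^{\otimes n}$, or equivalently of $Z$ on the last qubit after a final CNOT ring (Anonymous, 2026, Lemma A.21). Let $\mathcal H_w$ be the class of functions $\operatorname{sgn}f$. By periodicity, the domains $[0,2\pi]^p$ and $\mathbb R^p$ give the same VC dimension.

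A schedule is *uniform* if each feature occurs the same number $r$ of times.

### 2.3 Schedule Entropy

A branch is *pure* if it reads only one feature, and *mixed* otherwise. A *run* is a maximal sequence of consecutive encoding gates on one branch that read the same feature. We partition the encoding gates into *blocks*:

- every run of a mixed branch is a block;
- all pure branches that read the same feature together form one *pure block*.

The *entropy* of the schedule is

$$H(w)=\sum_{\text{blocks }B}\frac{|B|}{L}\log\frac{L}{|B|}.$$

## 3 Capacity Analysis

Section 3.1 lists the capacities of several schedules, and Section 3.2 describes the methods. The main theorem is in Section 3.3, and Sections 3.4 and 3.5 derive consequences. Appendix A contains the complete proof of the theorem.

### 3.1 Summary of Model Capacities

**Table 1:** Instances of Theorem 3.1. All schedules are uniform, with $L=pr$, and $p\ge2$ except in the first row. Exponents denote repetition.

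| Schedule | $H(w)$ | VCdim |
|---|---|---|
| One feature (known) | $0$ | $\Theta(d)$ |
| Every branch pure | $\log p$ | $\Theta(d\log p)$ |
| One qubit, sorted: $1^r2^r\cdots p^r$ | $\log p$ | $\Theta(d\log p)$ |
| One qubit, bursts: $(1^\ell\cdots p^\ell)^{r/\ell}$ | $\log(L/\ell)$ | $\Theta(d\log(d/\ell))$ |
| One qubit, cyclic: $(12\cdots p)^r$ | $\log L$ | $\Theta(d\log d)$ |
| $r$ qubits, each with the word $12$ | $\log L$ | $\Theta(d\log d)$ |
| One qubit: $1^{r-k}2^{r-k}(12)^k$, $k\le r/\log 2r$ | $O(1)$ | $\Theta(d)$ |

The sorted and cyclic circuits consist of exactly the same gates. For $p=2$, their capacities differ by a factor of order $\log d$. The number of feature changes does not determine the capacity either. About $\sqrt L$ evenly spaced changes give $\Theta(d\log d)$, whereas the last row allows order $L/\log L$ changes at linear capacity.

### 3.2 Proof Strategies

For the upper bound, we treat the Fourier coefficients of each block as a group of variables. Applying the theorem of Warren (1968) directly gives a factor logarithmic in the number of blocks, as in the tensor-network bound of Khavari & Rabusseau (2021). A Chebyshev substitution improves this factor to the entropy. The resulting count has the form familiar from the multihomogeneous Bézout theorem.

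The lower bound has two parts. Across branches, we reduce to parities of half-planes. Logarithmic gains for Boolean combinations are known from $k$-fold unions (Eisenstat & Angluin, 2007; Csikós et al., 2018). Our argument uses the overlap estimate of Córdoba (1977) on strips that are well spaced, as in Guth et al. (2019).

Within a branch, we combine quantum signal processing (Yu et al., 2022), commutators in the manner of Barrington (1989), and coin-weighing matrices (Lindström, 1965; Cantor & Mills, 1966). The main difficulty is that the schedule is prescribed, so runs of very different lengths may be interleaved. We use all length scales at once by nesting subcircuits. Each subcircuit is exactly the identity on the points assigned to those that surround it.

### 3.3 VC Dimension of an Arbitrary Schedule

**Theorem 3.1 (Entropy law).** *There is an absolute constant $c>0$ such that, for all $n,p\ge1$ and every schedule $w$, the classifier of Section 2.2 satisfies*

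$$\boxed{c\,L\,(1+H(w))\le\operatorname{VCdim}(\mathcal H_w)\le 90L+16L\,H(w).}$$

*For $n=1$, the lower bound is attained with margin $1/2$.*

*Proof sketch.* Proposition A.2 gives the upper bound. For a run $B$ of branch $j$, write

$$\log\frac L{|B|}=\log\frac L{L_j}+\log\frac{L_j}{|B|}.$$

Proposition A.7 accounts for the runs in which the first term is at least a fixed fraction of the sum, and also for the pure blocks. Proposition A.10 accounts for the remaining runs. Each has an additive loss of $O(L)$, which the linear bound of Lemma A.4 absorbs. □

### 3.4 VC Dimension of Uniform Schedules

**Corollary 3.2 (Optimal bounds for uniform schedules).** *Every uniform schedule with $p$ features satisfies*

$$\boxed{\Omega(d\log 2p)\le\operatorname{VCdim}(\mathcal H_w)\le O(d\log d).}$$

*For all $p\ge2$ and $r\ge1$, each order is attained on one qubit.*

*Proof.* Every block has between $1$ and $r$ gates, so $\log p\le H(w)\le\log L$. The sorted and cyclic schedules attain these two values. □

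The upper bound here also follows from Theorem 3.1 of Anonymous (2026). The cyclic schedule shows that its order is optimal.

### 3.5 Lower Bound with Intermediate Entangling Gates

**Corollary 3.3.** *Insert any number of CZ or CNOT gates into the circuit of a schedule $w$, along the edges of a graph of chromatic number $\chi$. Suppose that each has freely trainable one-qubit gates immediately before and after it on both wires, and that $Z^{\otimes n}$ is measured. Then the VC dimension is at least*

$$\frac{c\,L(1+H(w))}{\chi(1+\log\chi)}.$$

*Proof.* Use the trainable gates to turn each CNOT into a CZ. Fix a color class $a$ and keep all other qubits in $|0\rangle$, up to a phase. Every CZ then acts trivially. The circuit therefore contains the classifier of the subschedule $w^a$ on that class, whose length we call $L^a$.

The blocks of the subschedules refine those of $w$. The chain rule for entropy gives $LH(w)\le\sum_aL^aH(w^a)+L\log\chi$, and hence

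$$L(1+H(w))\le(1+\log\chi)\sum_aL^a(1+H(w^a)).$$

Apply Theorem 3.1 to the largest summand. □

## 4 Generalization Capability

By the fundamental theorem of statistical learning (Shalev-Shwartz & Ben-David, 2014, Theorem 6.8), Theorem 3.1 determines the distribution-free sample complexity of $\mathcal H_w$. For sufficiently small $\varepsilon$ and $\delta$, agnostic learning to excess risk $\varepsilon$ with confidence $1-\delta$ takes

$$\Theta\!\left(\frac{d(1+H(w))+\log(1/\delta)}{\varepsilon^2}\right)$$

samples. The lower bound applies to every learning algorithm.

This also describes how the input dimension matters within our family. At fixed $d$, the capacity of a sorted schedule grows like $\log 2p$. The capacity of a cyclic schedule jumps between $p=1$ and $p=2$, and afterwards changes by at most a constant factor.

## 5 Conclusion

The capacity per parameter of a product-state re-uploading classifier is, up to constants, one plus the entropy of its schedule. The known linear scaling of univariate models is the case of zero entropy, and the $d\log d$ scaling is the case of maximal entropy. Reordering the gates of a single qubit with two features produces every order of growth in between.

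## 6 Limitations and Future Directions

The constants in Theorem 3.1 are far apart, and we have not optimized them. The shattered sets are specially constructed, so the theorem makes no prediction for a particular dataset or optimizer. For several qubits we claim no constant margin.

With intermediate entangling gates, we prove only the lower bound of Corollary 3.3. Its hypothesis excludes the multivariate ansatz used in the experiments of Anonymous (2026), where an encoding layer directly follows a CNOT layer. We leave open a formula covering every schedule and every pattern of entangling gates.

## A Proofs for the Product-State Classifier

Appendix A.1 proves the upper bound. Appendices A.2 and A.3 give the two lower-bound constructions, and Appendix A.4 combines them.

We use two observations throughout. First, $R_z(-t)=(iX)R_z(t)(iX)^{-1}$, so the trainable gates can reverse the sign of any encoding angle. Second, setting several features equal restricts the domain and cannot increase the VC dimension. When only two features remain, we call them $x$ and $y$.

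### A.1 Upper Bound

We use Warren (1968, Theorem 2). For $M\ge N$ real polynomials of degree at most $D$ in $N$ variables, the set where none vanishes has at most

$$2(2D)^N\sum_{k=0}^N2^k\binom Mk\le2\left(\frac{4eDM}{N}\right)^N$$

connected components.

**Lemma A.1 (Sign patterns with grouped variables).** *Partition $N$ variables into groups of sizes $N_t$. Consider $m$ real polynomials, each of degree at most 2 in every group. The number $K$ of sign vectors without zero entries that they attain on $(-1,1)^N$ satisfies*

$$K\le2\big(8e(1+m/N)\big)^N\prod_t(N/N_t)^{N_t}.$$

*Proof.* Let $\tau_k$ be the Chebyshev polynomial of degree $k$. Replace each variable $z$ of group $t$ by $\tau_{N_t}(u)$, with a new variable $u$, and add the polynomial $1-\tau_{N_t}(u)^2$ to the list. This gives $m+N$ polynomials of degree at most $2N$.

The polynomial $\tau_k$ maps each of $k$ disjoint open intervals onto $(-1,1)$ and equals $\pm1$ at their endpoints. Products of these intervals give $\prod_tN_t^{N_t}$ disjoint boxes, whose boundaries lie in the zero sets of the added polynomials. All $K$ sign vectors occur in every box, so every box contains at least $K$ components. Warren's bound gives

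$$K\prod_tN_t^{N_t}\le2\big(8e(m+N)\big)^N.\qquad\square$$

**Proposition A.2 (VC upper bound).** $\operatorname{VCdim}(\mathcal H_w)\le90L+16LH(w)$.

*Proof.* In a mixed branch, assign each trainable gate to an adjacent run. The product over a run of length $\ell$, with input $t$, has the form

$$\begin{pmatrix}P&-Q\\ \bar Q&\bar P\end{pmatrix},\qquad P,Q\in\operatorname{span}_{\mathbb C}\{e^{i(k-\ell/2)t}:0\le k\le\ell\}.\tag{1}$$

It is described by $4(\ell+1)\le8\ell$ real coefficients. The product of the outputs in a pure block of size $\ell$ is a real trigonometric polynomial of degree at most $\ell$, so it has $2\ell+1\le8\ell$ coefficients.

All these coefficients are bounded. Rescale them into $(-1,1)$ and add dummy variables so that block $B$ has exactly $8|B|$ variables. At a fixed input, $f$ is a real polynomial of degree at most 2 in each group.

Suppose that $m$ points are shattered, and fix one witness for each labeling. For small $\varepsilon>0$, the values $f+\varepsilon$ give all $2^m$ sign vectors without zeros. With $u=m/(8L)$, Lemma A.1 yields

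$$u\le\tfrac18+\log(8e)+\log(1+u)+H(w).$$

Since $\log(1+u)\le1+u/2$, we obtain $u\le11.2+2H(w)$. □

### A.2 Lower Bound Across Branches

We first find a linear space of functions whose signs a branch can realize. This is the small-tip-angle approximation of magnetic resonance (Pauly et al., 1989).

**Lemma A.3 (Linearization).** *Let $v$ be a word of length $\ell$, and choose signs $\epsilon_1,\dots,\epsilon_\ell$. Put*

$$\boldsymbol\omega_u=\sum_{s>u}\epsilon_s\mathbf e_{v(s)}\quad(0\le u\le\ell),\qquad \mathcal G=\Big\{\operatorname{Re}\sum_uc_ue^{i\boldsymbol\omega_u\cdot\mathbf x}:c_u\in\mathbb C\Big\}.$$

*If $G\in\mathcal G$ has no zero on a finite set, then some output of the branch with word $v$ is nonzero on that set and has the same signs as $G$. The space $\mathcal G$ contains the constants.*

*Proof.* Identify the horizontal component of the Bloch vector with a complex number. The gate $R_z(\epsilon t)$ multiplies it by $e^{i\epsilon t}$. In trainable position $u$, rotate by the angle $\lambda|c_u|$ so as to move the north pole in direction $c_u$.

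The final horizontal component is $\lambda\sum_uc_ue^{i\boldsymbol\omega_u\cdot\mathbf x}+O(\lambda^2)$. A change of basis in the last gate measures its real part. Take $\lambda>0$ small. The constants belong to $\mathcal G$ because $\boldsymbol\omega_\ell=0$. □

**Lemma A.4 (Arcs and the linear bound).** *Fix finitely many points on the circle, and at most $a$ disjoint proper arcs whose endpoints avoid them. A pure block of size $a$ can be negative at the points in these arcs and positive at the others. Moreover, $\operatorname{VCdim}(\mathcal H_w)\ge L$ for every schedule.*

*Proof.* The function $\cos\rho-\cos(t-t_0)$ is negative inside the arc of center $t_0$ and radius $\rho$, and positive outside its closure. For a pure branch of length $\ell$ with all signs positive, $\mathcal G$ contains every product of at most $\ell$ such functions. Distribute the arcs among the branches and apply Lemma A.3.

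For the last claim, set all features equal and use short arcs around $L$ distinct points. □

The next lemma uses Haussler (1995, Corollary 1). If a class of measurable sets has VC dimension $v$, then under any probability measure, a subfamily with pairwise symmetric differences of measure greater than $\varepsilon$ has at most $e(v+1)(2e/\varepsilon)^v$ members.

**Lemma A.5 (Parities of half-planes).** *There is an absolute $c_0>0$ with the following property. For each $s\ge1$, there are slopes $\alpha_1,\dots,\alpha_s>0$ and a finite set $\Lambda_s\subset\mathbb R^2$ with $|\Lambda_s|\ge c_0s\log s$, such that every labeling of $\Lambda_s$ equals*

$$\mathbf z\mapsto\prod_{j=1}^s\operatorname{sgn}(z_2-\alpha_jz_1-b_j)$$

*for some offsets $b_j$. None of the $s$ lines passes through a point of $\Lambda_s$.*

*Proof.* For bounded $s$, a single point suffices if $c_0$ is small. Otherwise put $K=\lfloor\sqrt{s/2}\rfloor$ and $\eta=1/(12K)$. For $u,k\in\{1,\dots,K\}$ and $a\in\{0,\dots,K-1\}$, define the strip

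$$S_{u,k,a}=\Big\{\mathbf z:0\le z_1\le1,\ \ 0\le z_2-uz_1-k-\frac a{2K}<\eta\Big\}.$$

It has area $\eta$ and lies in the rectangle $[0,1]\times[0,3K]$. Distinct strips of the same slope are disjoint. For $u\ne u'$, two strips can meet only if $|k-k'|\le|u-u'|$, and their intersection has area at most $\eta^2/|u-u'|$.

For a choice $\mathbf a=(a_{u,k})$, let $E_{\mathbf a}$ be the symmetric difference of the $K^2$ chosen strips. Within the rectangle, it is a parity of $2K^2\le s$ half-planes whose slopes do not depend on $\mathbf a$.

Suppose that $\mathbf a$ and $\mathbf a'$ differ in $\Delta\ge K^2/2$ positions. Then $E_{\mathbf a}\triangle E_{\mathbf a'}$ is the symmetric difference of $2\Delta$ strips, at most two for each $(u,k)$. One of these strips, of slope $u$, meets the others in total area at most

$$\sum_{u'\ne u}2(2|u-u'|+1)\frac{\eta^2}{|u-u'|}\le6K\eta^2=\frac\eta2.$$

Hence $E_{\mathbf a}\triangle E_{\mathbf a'}$ has area at least $\Delta\eta\ge K/24$, which is $1/72$ of the rectangle.

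At most $2^{K^2}K^{K^2/2}$ choices differ from a given one in fewer than $K^2/2$ positions. Greedy selection therefore gives at least $(\sqrt K/2)^{K^2}$ choices that pairwise differ in at least $K^2/2$ positions. By Haussler's bound with $\varepsilon=1/100$, the sets $E_{\mathbf a}$ shatter $\Omega(K^2\log K)$ points of the rectangle.

Make the unused factors positive on these points. Finally, decrease each offset slightly so that no line passes through a point. This preserves all signs. □

A long mixed branch can imitate many half-planes at once, each near its own center.

**Lemma A.6 (Local half-planes).** *Let a word of length $a$ over $\{x,y\}$ contain both letters, and put $\kappa=\max(1,\lfloor a/8\rfloor)$. The signs in Lemma A.3 can be chosen so that the following holds for almost every tuple of centers $\mathbf c_1,\dots,\mathbf c_\kappa\in\mathbb R^2$. For all $\alpha_\nu>0$ and $b_\nu\in\mathbb R$, there are $\mu_\nu\ne0$ and $G_\delta\in\mathcal G$ such that, for every fixed $\mathbf z$,*

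$$G_\delta(\mathbf c_\nu+\delta\mathbf z)=\delta\mu_\nu(z_2-\alpha_\nu z_1-b_\nu)+O(\delta^2)\qquad(1\le\nu\le\kappa).$$

*The signs of the $\mu_\nu$ do not depend on the slopes or offsets.*

*Proof.* The statement is symmetric in $x$ and $y$, because $z_2-\alpha z_1-b=-\alpha(z_1-z_2/\alpha+b/\alpha)$. We may thus assume that $x$ occurs $r\ge a/2$ times.

Give every $x$ the sign $+$. Give the letters $y$ the signs $+,-,+,\dots$, starting from the end of the word. The frequencies then lie in $\{0,\dots,r\}\times\{0,1\}$ and span $\mathbb R^2$. Every first coordinate occurs, and so do both second coordinates.

If $\kappa=1$, the constants and the functions $\sin(\boldsymbol\omega_u\cdot(\mathbf x-\mathbf c_1))$ produce any value and gradient at $\mathbf c_1$. This proves the claim.

If $\kappa>1$, then $2\kappa\le r/2$. So there are $\beta\in\{0,1\}$ and a set $\mathcal K$ of $2\kappa$ integers such that $(k,\beta)$ is a frequency for all $k\in\mathcal K$. Choose a frequency $\boldsymbol\omega_*$ with second coordinate $1-\beta$, and set

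$$F(x,y)=e^{i\beta y}\sum_{k\in\mathcal K}c_ke^{ikx}+c_*e^{i\boldsymbol\omega_*\cdot(x,y)}.$$

Then

$$\partial_yF=i\beta F+i(1-2\beta)c_*e^{i\boldsymbol\omega_*\cdot(x,y)}.\tag{2}$$

Fix $c_*$ so that the real part $\mu_\nu$ of the last term at $\mathbf c_\nu$ is nonzero for every $\nu$.

Let $\xi_\nu$ be the first coordinate of $\mathbf c_\nu$. Consider the linear map from $(c_k)$ to the values and first derivatives of $\sum_kc_ke^{ikx}$ at $\xi_1,\dots,\xi_\kappa$. Its determinant is an entire function of the $\xi_\nu$. By Rolle's theorem, a nontrivial real combination of $2\kappa$ real exponentials has at most $2\kappa-1$ real zeros, counted with multiplicity. The determinant is therefore nonzero at distinct imaginary points, and hence at almost every real tuple.

We can now choose the $c_k$, as affine functions of $\delta$, so that

$$F(\mathbf c_\nu)=-\delta\mu_\nu b_\nu,\qquad\partial_xF(\mathbf c_\nu)=-\mu_\nu\alpha_\nu.$$

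Since $F(\mathbf c_\nu)$ is real, (2) gives $\partial_y\operatorname{Re}F(\mathbf c_\nu)=\mu_\nu$. Taylor's theorem proves the claim for $G_\delta=\operatorname{Re}F$. □

**Proposition A.7 (Entropy across branches).** *Let $a_1\ge a_2\ge\cdots$ be either (i) the sizes of the pure blocks of a schedule $w$, or (ii) the lengths of the mixed branches of a two-feature schedule $w$. Then*

$$\operatorname{VCdim}(\mathcal H_w)\ge\frac{c_0}{32}\Big(\sum_ja_j\log\frac L{a_j}-2L\Big).$$

*Proof.* Call these blocks or branches *units*. By Lemma A.3, all other branches can be made positive on the points chosen below. Put

$$\kappa_j=\max(1,\lfloor a_j/8\rfloor)\ge a_j/16,\qquad s_\nu=|\{j:\kappa_j\ge\nu\}|\quad(1\le\nu\le\kappa_1).$$

We shatter a union of clusters. Cluster $\nu$ is a copy of $\Lambda_{s_\nu}$, whose slopes we denote by $\alpha_{\nu,j}$. Unit $j$ supplies the $j$th half-plane in each of the clusters $1,\dots,\kappa_j$.

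*Case (i).* The units read distinct features. Choose distinct points $t_\nu$ on the circle and a small $\delta>0$. Map $\mathbf z\in\Lambda_{s_\nu}$ to an input in which the feature of unit $j$ equals $t_\nu+\delta(z_2-\alpha_{\nu,j}z_1)$ if $j\le s_\nu$, and $t_\nu$ otherwise.

For this feature, the points of cluster $\nu$ below a line of slope $\alpha_{\nu,j}$ are cut out by a short arc that avoids all other clusters. Since $\kappa_j\le a_j$, Lemmas A.4 and A.5 realize every labeling of the union.

*Case (ii).* Choose centers such that $\mathbf c_1,\dots,\mathbf c_{\kappa_j}$ satisfy Lemma A.6 for unit $j$, for every $j$. Let cluster $\nu$ be $\mathbf c_\nu+\delta\Lambda_{s_\nu}$.

Lemma A.5 needs only finitely many offsets. Hence, for one sufficiently small $\delta>0$, unit $j$ can realize every required tuple of $\kappa_j$ half-planes on its clusters, up to a fixed sign on each cluster. For each tuple, fix parameters that do so and give nonzero outputs on all clusters. The latter condition can be met by adding a small constant to $G_\delta$ before applying Lemma A.3.

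Given a labeling, choose the offsets for clusters $1,2,\dots$ in turn. At cluster $\nu$, each unit with $\kappa_j<\nu$ already has its entire tuple fixed, so its signs are known. The other $s_\nu$ units can produce any labeling of this cluster by Lemma A.5. Choose the one that makes the total product correct. Later choices do not change the signs on this cluster.

*Counting.* In both cases, the number of points is at least

$$c_0\sum_\nu s_\nu\log s_\nu\ge c_0\sum_j\kappa_j\log j\ge\frac{c_0}{16}\sum_ja_j\log j.$$

We finish with a comparison of entropy and rank, as in Wyner (1972). Applying $\log u\le u$ with $u=L/(j^2a_j)$ gives $a_j\log(L/a_j)\le2a_j\log j+L/j^2$. Sum over $j$. □

### A.3 Lower Bound Within Branches

We use Yu et al. (2022, Lemma 3). Every matrix (1) with $|P|^2+|Q|^2=1$ on $\mathbb R$ is a product of $\ell$ gates $R_z(t)$ interleaved with constant gates in $SU(2)$.

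**Lemma A.8 (Exact interpolation).** *Let $\sigma\in\{X,Y,Z\}$ and $\phi_0,\dots,\phi_{A-1}\in\mathbb R$. Some product $U(t)$ of $2A-2$ gates $R_z(t)$ and constant gates satisfies $U(2\pi a/A)=e^{i\phi_a\sigma}$ for $0\le a<A$. The function $U(t)^{-1}$ is a product of the same form.*

*Proof.* By conjugation, assume that $\sigma=Z$. Take the Fejér kernel $F(t)=A^{-2}\big|\sum_{k=0}^{A-1}e^{ikt}\big|^2$, and put

$$P(t)=\sum_ae^{i\phi_a}F(t-2\pi a/A).$$

The translates of $F$ are nonnegative and sum to 1, so $|P|\le1$. Moreover, $P$ has degree at most $A-1$ and $P(2\pi a/A)=e^{i\phi_a}$.

By the Fejér–Riesz theorem, $1-|P(t)|^2=|q(e^{it})|^2$ for a polynomial $q$ of degree at most $2A-2$. Set $Q(t)=e^{-i(A-1)t}q(e^{it})$ and apply the cited lemma. At the grid points $|P|=1$, so $Q=0$.

For the inverse, reverse the product and invert each factor. □

The next matrix is a coin-weighing matrix in the Fourier form used by Bshouty (2009). We combine it with the idea of storing several labels in the digits of one parameter (Bartlett et al., 1998).

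**Lemma A.9 (Many phases from few angles).** *Let $T=2^q$ for an integer $q\ge1$. There is a matrix $M\in\{0,1\}^{\rho\times T}$, with $Tq/12\le\rho\le Tq/2$, that has the following property. For every $\boldsymbol\phi\in\mathbb R^\rho$, some $\boldsymbol\theta\in\mathbb R^T$ puts every coordinate of $M\boldsymbol\theta-\boldsymbol\phi$ within $\pi/63$ of $2\pi\mathbb Z$.*

*Proof.* Index the columns by $v\in\{0,1\}^q$. For each nonempty $S\subseteq\{1,\dots,q\}$ and each integer $j\ge0$ with $6j<|S|$, choose a set $E_{S,j}$ of $64^j$ vectors of even weight in $\{0,1\}^S$. This is possible because $64^j\le2^{|S|-1}$. Row $(S,j)$ is the indicator of $v|_S\in E_{S,j}$. The number of rows is $\sum_S\lceil|S|/6\rceil$, which lies in the stated range.

Write $\chi_S(v)=(-1)^{\sum_{k\in S}v_k}$ and take $\boldsymbol\theta=\sum_{S\ne\emptyset}2^{|S|-q}\psi_S\chi_S$. Row $(S,j)$ is orthogonal to $\chi_{S'}$ unless $S'\subseteq S$, and its inner product with $\chi_S$ is $2^{q-|S|}64^j$. Thus

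$$(M\boldsymbol\theta)_{S,j}=64^j\psi_S+(\text{a linear form in the }\psi_{S'}\text{ with }S'\subsetneq S).$$

Choose the $\psi_S$ in order of increasing $|S|$, in the form $\psi_S=\sum_j\delta_j64^{-j}$ with $|\delta_j|\le\pi$. Select $\delta_j$ so that the partial sum through $j$ meets the target of row $(S,j)$ exactly, modulo $2\pi$. The later terms change that row by at most $\pi\sum_{k\ge1}64^{-k}=\pi/63$. □

For a run $B$ of a mixed branch $j$, put $h(B)=\log(L/|B|)$. Call the run *deep* if

$$h(B)\ge8\qquad\text{and}\qquad\log(L/L_j)\le h(B)/64.$$

**Proposition A.10 (Entropy within branches).** *For a two-feature schedule, let $\Psi=\sum_{B\text{ deep}}|B|h(B)$. The classifier shatters at least $2^{-19}\Psi-L$ points. If $n=1$, it does so with margin $1/2$.*

*Proof.* A deep run and its gates have *level* $k\ge1$ if $8^k\le h(B)<8^{k+1}$. Put $T_k=2^{8^{k-1}}$. The definitions imply three facts.

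- (a) A run of level $k$ has length at most $L/T_k^8$.
- (b) A branch containing such a run is longer than $L/T_k$, so there are fewer than $T_k$ such branches.
- (c) A run of level at most $k-2$ is longer than $L/T_k$, so there are fewer than $T_k$ such runs.

*Step 1: Cells that can be switched off.* Give each gate of a deep run $B$ the weight $h(B)$. Classify these gates by their letter, the parity of their level, and the parities of the numbers of $x$-gates and $y$-gates preceding them on their branch. One of the 16 classes has weight at least $\Psi/16$. Call its gates *marked*, and assume by symmetry that they read $x$. If $m_k$ marked gates have level $k$, then

$$\sum_km_k8^{k-1}\ge\Psi/1024.\tag{3}$$

Every marked gate, except the last on its branch, starts a *cell*. The cell consists of the encoding gates from that gate up to, but excluding, the next marked gate.

A cell contains an even number of each letter, including at least two $x$-gates. By choosing the signs of its angles, we can make it equal to $I$ or to $R_z(2x)$. If it contains a $y$-gate, we can also make it equal to $R_z(2y)$. This applies whenever the cell starts at the last marked gate of a run.

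Arbitrary constant gates can be attached to both ends of each cell, since the trainable gate between two cells absorbs their product. Fix the parts of the circuit outside the cells arbitrarily.

*Step 2: Grouping cells into gadgets.* Fix a level $k$ with $m_k>0$, and write

$$T=T_k,\qquad A=\lceil L/T^3\rceil,\qquad J=T^5.$$

By (a), $L\ge T^8$, so $A\le2L/T^3$.

List the marked gates of level $k$ along each branch. Break the list wherever a marked gate of lower level intervenes. All marked levels have the same parity, so (b) and (c) show that there are at most $2T$ pieces.

Discard the last gate of each piece. Split the rest into groups of $24TA$ consecutive gates, discarding any remainder. The cells of one group form a *gadget*. At most $24TA$ gates are lost from each piece, so the number $g_k$ of gadgets satisfies

$$\frac{m_k-48T^2A}{24TA}\le g_k\le T^2.\tag{4}$$

Set every cell that belongs to no gadget, at any level, equal to $I$.

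Divide a gadget into $12T$ *segments* of $2A$ cells each. By (a), the marked gates of a segment meet at least $2AT^8/L\ge2J$ runs. For each of these runs except possibly the last, the segment includes its last marked gate. Hence at least $2J-1$ cells of the segment can implement $R_z(2y)$.

By Lemma A.8, each segment can therefore implement a function of $x$ alone, with prescribed rotations about a Pauli axis at the points $\pi a/A$, $0\le a<A$. It can instead implement such a function of $y$ alone at the points $\pi b/J$, $0\le b<J$. It can also implement the inverse of either function.

*Step 3: The action of one gadget.* Take the matrix $M$ of Lemma A.9 with $T$ columns and $\rho$ rows. Since $g_k\rho\le J/2$, we can give the gadgets of level $k$ disjoint sets of $\rho$ odd integers in $\{0,\dots,J-1\}$. Within each gadget, use its integers to index the rows of $M$. The gadget *owns* the $A\rho$ points

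$$(\pi a/A,\ \pi b/J),\qquad0\le a<A,\quad b\text{ one of its integers}.$$

For $1\le t\le T$, let $C_t(y)$ equal $iX$ at $y=\pi b/J$ if $b$ belongs to the gadget and $M_{b,t}=1$. Let it equal $I$ at all other grid values. For $\sigma\in\{Y,Z\}$ and arbitrary angles $\theta_t(a)$, let $D_t(\pi a/A)=e^{i\theta_t(a)\sigma/2}$. Then $4T$ segments implement

$$\prod_{t=1}^TD_t(x)\,C_t(y)\,D_t(x)^{-1}\,C_t(y)^{-1}.\tag{5}$$

At a grid value of $y$ that does not belong to the gadget, (5) equals $I$ for every real $x$. At an owned point it equals $\exp\big(i\sigma\sum_tM_{b,t}\theta_t(a)\big)$, because $X$ anticommutes with $\sigma$. Applying Lemma A.9 separately for each $a$, we can prescribe this phase at all owned points with error at most $\pi/63$.

Every element of $SU(2)$ has the form $e^{i\phi_1Z}e^{i\phi_2Y}e^{i\phi_3Z}$. We therefore use the $12T$ segments for three products (5). The ordered product of the gadget's cells then has two properties.

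- (P1) It approximates any prescribed $SU(2)$-valued function on the owned points within $\pi/21$ in operator norm.
- (P2) It equals $I$ exactly, for all $x$, at every grid value of $y$ that does not belong to the gadget.

*Step 4: Combining the gadgets.* Order the gadgets by increasing level, breaking ties arbitrarily. The numbers $T_k^5$ are increasing powers of two. Thus a value of $y$ used at a lower level has an even index in the grid of a higher level. By (P2), every gadget has product $I$ at all points owned by earlier gadgets.

By Step 2, any other cell lying between two cells of a gadget has a higher level. Fix a point owned by a gadget $\Gamma$, and delete the unused cells from the circuit. The cells of the last gadget in the order are now consecutive. If it comes after $\Gamma$, their product is $I$ at this point, and we may delete them as well. Continuing backwards, we delete all gadgets after $\Gamma$.

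The cells of $\Gamma$ are then consecutive. At the chosen point, its branch has the form $EU_\Gamma E'$, where $U_\Gamma$ is the product of its cells. The matrices $E$ and $E'$, and the unitaries of all other branches, depend only on earlier gadgets and on the fixed parts of the circuit.

For a Bloch vector $\mathbf v$, let $\operatorname{sg}(\mathbf v)$ be the sign of the first nonzero entry of $(v_z,v_x,v_y)$. Given a labeling of all owned points, configure the gadgets in order. By (P1), we can choose $U_\Gamma$ so that, at each of its points, its branch has $v_z$ of either desired sign and

$$|v_z|\ge1-2\pi/21>1/2.$$

Choose the sign that makes the product of $\operatorname{sg}(\mathbf v)$ over all branches equal to the label. Later gadgets leave the states at these points unchanged.

For $n=1$, this realizes the labeling with margin $1/2$. For $n>1$, use the last gate of every branch to tilt its measurement axis to the direction $(\lambda,\lambda^2,1)$. For small $\lambda>0$, each branch output is nonzero and has sign $\operatorname{sg}(\mathbf v)$ at every owned point. The labeling is again realized.

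*Step 5: Counting.* We have $\rho\ge T8^{k-1}/12$ and $48T^2A\le96L/T$. By (4), the gadgets of level $k$ own at least

$$\frac{8^{k-1}}{288}\Big(m_k-\frac{96L}{T_k}\Big)$$

points. Since $\sum_k8^{k-1}/T_k<1$, inequality (3) gives a total of at least

$$\frac{\Psi}{288\cdot1024}-\frac L3\ge2^{-19}\Psi-L.\qquad\square$$

### A.4 Proof of the Entropy Law

**Theorem A.11 (Restatement of Theorem 3.1).** *For an absolute $c>0$ and every schedule $w$,*

$$\boxed{c\,L\,(1+H(w))\le\operatorname{VCdim}(\mathcal H_w)\le90L+16L\,H(w).}$$

*For $n=1$, the lower bound is attained with margin $1/2$.*

*Proof.* The upper bound is Proposition A.2. Put $v=\operatorname{VCdim}(\mathcal H_w)$, and split

$$LH(w)=\Phi_{\rm pure}+\Phi_{\rm mixed}$$

into the contributions of the two kinds of blocks. Lemma A.4 gives $L\le v$. Proposition A.7(i) then gives $\Phi_{\rm pure}=O(v)$.

Assign each feature to $x$ or $y$, independently and uniformly. Say that a run of a mixed branch *survives* if its one or two neighboring encoding gates receive the opposite letter. These neighbors read features different from that of the run, so it survives with probability at least $1/4$. A surviving run is a run of the same length in a mixed branch of the resulting two-feature schedule $w'$. Hence some assignment satisfies

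$$\sum_B|B|h(B)\ge\Phi_{\rm mixed}/4,$$

where the sum is over the runs of the mixed branches of $w'$. The VC dimension of $\mathcal H_{w'}$ is at most $v$.

A run of branch $j$ that is not deep has $h(B)<8$ or $h(B)<64\log(L/L_j)$. With $\Psi$ computed for $w'$, it follows that

$$\frac{\Phi_{\rm mixed}}4\le\Psi+8L+64\sum_{j\text{ mixed in }w'}L_j\log\frac L{L_j}.\tag{6}$$

Propositions A.10 and A.7(ii), together with $L\le v$, bound every term on the right by $O(v)$. Therefore $L(1+H(w))=O(v)$.

Finally, let $n=1$, and let $v'$ be the largest number of points shattered with margin $1/2$. Set all features equal. Lemma A.8, with $\sigma=X$ and phases in $\{0,\pi/2\}$, shatters $\lfloor L/2\rfloor+1$ points with margin 1. If $L$ is odd, the unused gate acts first on $|0\rangle$ and contributes only a phase. Thus $L\le2v'$.

For $n=1$, both $\Phi_{\rm pure}$ and the last sum in (6) vanish. The margin statement of Proposition A.10 gives $\Psi=O(v')$, and so $L(1+H(w))=O(v')$. □
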